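# Exact limits of adaptation for empirical and hierarchical Bayes posteriors based on Gaussian and log-concave priors

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study which contraction rates can be obtained by tuning a family of Gaussian or log-concave priors through the marginal likelihood, either by maximization or with a hyper-prior. The family and the hyper-prior are arbitrary, apart from a bound on the entropy of the family. Among procedures which are adaptive in $L^2$, we determine the best possible $L^p$ rate over Besov balls. It is given by the classical minimax formula with one constant changed, from $1$ to $2$ for Gaussian priors and to $5/4$ for log-concave priors. Hence adaptation in $L^p$, $p\ge2$, is possible with Gaussian priors only for $p=2$, and with log-concave priors exactly for $p\le 8$. In the supremum norm no such procedure is minimax on two Hölder classes. We also find how large the family must be for this obstruction to disappear, and apply the results to series priors and Gaussian process regression.

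## 1 Introduction

A prior on a function space is rarely specified completely in advance. One usually starts from a family $\{\Pi(\cdot|\lambda),\lambda\in\Lambda\}$, very often of Gaussian processes, and lets the data choose the hyper-parameter $\lambda$. The empirical Bayes method uses the maximum marginal likelihood estimator (MMLE), and the hierarchical method puts a hyper-prior on $\lambda$.

Both methods adapt to unknown smoothness for many specific families [15, 20, 21]. Rousseau and Szabó [19] gave a general explanation. Under testing and entropy conditions, the MMLE nearly minimizes the rate determined by the prior mass around the truth, and both posteriors contract at this oracle rate. They proposed this as a way of telling beforehand which families of priors behave well. Their theory was later applied to Laplace and $p$-exponential priors in [2]. It concerns testing distances, such as the $L^2$ and Hellinger metrics.

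Much less is known for stronger losses. Supremum norm rates for known smoothness are derived in [9, 12]. Adaptive rates have been obtained with spike-and-slab, tree and heavy-tailed priors [13, 10, 1], and with Gaussian priors tuned by Lepski's rule [22]. The negative results concern particular families. Sieve priors are suboptimal for pointwise loss [4], and in dimension one they do no better than $n^{-\beta/(2\beta+2)}$ in a wavelet version of the supremum loss [10]. The three families of [19] do not adapt to spatially varying smoothness [18]. A single Gaussian prior is suboptimal over inhomogeneous Besov balls [3]. These results leave open whether the defects can be repaired by another kernel, by further hyper-parameters, by Laplace tails, or by a carefully designed hyper-prior.

In this paper we optimize over all these choices at once. More precisely, let $m(X|\lambda)$ be the marginal likelihood and $\Pi(\cdot|X,\lambda)$ the posterior. We let $\hat\lambda$ be given by one of the two rules

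$$\hat\lambda\in\operatorname*{argmax}_{\lambda\in\Lambda}\ \tilde\pi(\lambda)\,m(X|\lambda),\qquad\quad \hat\lambda\mid X\ \sim\ \frac{m(X|\lambda)\,\tilde\pi(d\lambda)}{\int m(X|\lambda')\,\tilde\pi(d\lambda')}.\tag{1.1}$$

In the first, $\tilde\pi$ is any positive weight function, and $\tilde\pi\equiv1$ gives the MMLE. In the second, $\tilde\pi$ is any hyper-prior, and averaging $\Pi(\cdot|X,\hat\lambda)$ over $\hat\lambda$ gives the hierarchical posterior. The family and $\tilde\pi$ may depend on $n$. For $L^p$ loss over a ball of $B^\beta_{q,\infty}$ in dimension $d$, set

$$r_\kappa(\beta,q,p)=\min\Big\{\frac{\beta}{2\beta+d},\ \frac{\beta-d/q+d/p}{2\beta+\kappa d-2d/q}\Big\}.\tag{1.2}$$

The minimax rate is $n^{-r_1}$ up to logarithms, see for instance [11]. We consider $L^2$-adaptive procedures whose family has entropy $n^{o(1)}$. We show that the best exponent is $r_2$ for Gaussian families and $r_{5/4}$ for log-concave families. Up to factors $n^{o(1)}$, this gives the following picture.

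| Priors | Best supremum norm rate on $\beta$-Hölder balls | Values $p\ge2$ allowing adaptation in $L^p$ |
|---|---|---|
| Gaussian | $n^{-\beta/(2\beta+2d)}$ | $p=2$ |
| log-concave | $n^{-\beta/(2\beta+5d/4)}$ | $p\le8$ |
| unrestricted | $n^{-\beta/(2\beta+d)}$ | all $p$ |

The supremum norm obstruction comes from the marginal likelihood itself, since Lepski's rule attains the minimax rate with a small Gaussian family [22]. It disappears only when the entropy of the family reaches $n^{d/(2\beta+d)}$.

The mechanism is as follows. Consider $M$ coefficients observed with unit noise. A prior which can follow a few spikes of height $a$ at unknown positions must have total posterior variance of order at least $M$ if it is Gaussian, and $M/a^2$ if it is log-concave. A small inflation of all the observations raises its log marginal likelihood in proportion to this variance, while a spike raises it by about $a^2$ at most. For Gaussian priors, optimality in $L^2$ forces the procedure to ignore diffuse signals of energy up to $M$, and hence spikes up to $a=M^{1/2}$. For log-concave priors, the noise alone produces inflations of relative size $M^{-1/2}$, which hide spikes up to $a=M^{1/8}$.

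The general results are stated in Section 2 and applied in Section 3. Proofs are given in Section 4, and three lemmas on log-concave posteriors are proved in the appendix.

### 1.1 Notations and setup

We consider two models on $[0,1]^d$: Gaussian white noise, $X=f_0+n^{-1/2}W$, and regression, $X_i=f_0(t_i)+Z_i$, with independent standard normal errors on a regular grid of $n$ points. In regression, $\langle\cdot,\cdot\rangle$ and $\|\cdot\|_p$ refer to the uniform measure on the grid.

In both models the likelihood is $\exp(n\langle X,f\rangle-n\|f\|_2^2/2)$. In white noise we define $\langle X,f\rangle$ by its series in a fixed orthonormal basis, and set the likelihood to zero where the series diverges. We assume that $\hat\lambda$ and its posterior are well defined and measurable. Whenever $0<m(X|\lambda)<\infty$,

$$m(X+v|\lambda)=m(X|\lambda)\int e^{n\langle v,f\rangle}\,d\Pi(f|X,\lambda),\qquad v\in L^2.\tag{1.3}$$

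For $c\in\mathbb R^M$ we write $|c|_p$ for the $\ell^p$ norm, $|c|=|c|_2$, $[c]_p=M^{-1/p}|c|_p$, and $c_S$ for the restriction to a set $S$ of indices. Let $1,(\psi_{ji})$ be the periodized Meyer basis, with $M_j=(2^d-1)2^{jd}$ functions on level $j\ge0$. For Lebesgue measure it satisfies

$$\Big\|\sum_ic_i\psi_{ji}\Big\|_p\lesssim M_j^{1/2}[c]_p.\tag{1.4}$$

With $f_j$ the vector of coefficients of $f$ on level $j$, the Besov ball is

$$\mathcal B_q(\beta,L)=\Big\{f:\ \Big|\int f\Big|\le L,\quad [f_j]_q\le LM_j^{-\beta/d-1/2}\text{ for all }j\Big\}.$$

The case $q=\infty$ gives Hölder balls. Throughout, $1\le q\le p\le\infty$, $p\ge2$ and $\beta>d/q$. We write $\bar\beta=\beta/d$ and $\bar\gamma=\gamma/d$.

The *contraction exponent* $R_p(\beta,q)$ of a procedure is the supremum of the numbers $r$ such that, for every $L$,

$$\sup_{f_0\in\mathcal B_q(\beta,L)}E_{f_0}\Pi\big(\|f-f_0\|_p>n^{-r}\,\big|\,X,\hat\lambda\big)\to0 .$$

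A posterior draw is a randomized estimator, so the usual minimax bound gives $R_p(\beta,q)\le\beta/(2\beta+d)$.

## 2 Contraction rates attainable by the empirical and hierarchical Bayes methods

We use the following conditions.

- **(A1)** Every $\Pi(\cdot|\lambda)$ is log-concave: its finite-dimensional marginals satisfy $P((1-t)A+tB)\ge P(A)^{1-t}P(B)^t$. We call the family *Gaussian* if all its members are Gaussian.
- **(A2)** There are deterministic sets $\Lambda_n'\subset\Lambda$ with $\log|\Lambda_n'|\le H_n$ such that, with probability tending to one, uniformly over $\|f_0\|_2\le L$ for every $L$,
$$\min_{\lambda'\in\Lambda_n'}W_2\big(\Pi(\cdot|X,\hat\lambda),\Pi(\cdot|X,\lambda')\big)\le n^{-1/2}.$$
Here $W_2$ is the quadratic Wasserstein distance for $\|\cdot\|_2$.
- **(B$_\gamma$)** The procedure is optimal in $L^2$ on $\gamma$-Hölder balls: $R_2(\gamma,\infty)=\gamma/(2\gamma+d)$.

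We call the procedure *$L^2$-adaptive* if (B$_\gamma$) holds for all $\gamma\ge d$. This is the type of guarantee provided by [19].

Condition (A1) requires no centring, stationarity or independence of coefficients, and it allows degenerate priors. Condition (A2) plays the role of the covering conditions on $\Lambda$ in [19]. Every finite family satisfies it with $H_n=\log|\Lambda|$, and Section 3 shows that $k$ continuous hyper-parameters typically give $H_n\lesssim k\log n$. Some such condition is necessary: point masses are Gaussian, so every prior is a mixture of Gaussian priors.

### 2.1 Lower bounds on the rate and their sharpness

**Theorem 2.1.** *In either model, assume (A1) and (A2) with $H_n=n^{o(1)}$.*

1. *If the family is Gaussian and (B$_\gamma$) holds for $\gamma=\beta+d/2-d/q$, then $R_p(\beta,q)\le r_2(\beta,q,p)$.*
2. *If (B$_\gamma$) holds for some $\gamma\ge2\beta+d$, then $R_p(\beta,q)\le r_{5/4}(\beta,q,p)$.*

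*In each case, let $r$ exceed the second term of the corresponding minimum (1.2). Then*

$$\liminf_{n\to\infty}E_{f_0}\Pi\big(\|f-f_0\|_p\le n^{-r}\,\big|\,X,\hat\lambda\big)=0\tag{2.1}$$

*for all $f_0$ outside a meagre subset of $(\mathcal B_q(\beta,L),\text{uniform norm})$.*

Thus the failure occurs at fixed functions, for which the posterior puts almost all its mass outside the ball along a subsequence. Neither bound can be improved.

**Theorem 2.2.** *In the white noise model there are two finite families of priors with $\log|\Lambda|\lesssim\log^2n$, not depending on $\beta,q,p,L$, for which the following holds both with the MMLE and with the uniform hyper-prior.*

1. *The first family is Gaussian, and $R_p(\beta,q)=r_2(\beta,q,p)$ for all $\beta>d/q$.*
2. *The second family is log-concave, and $R_p(\beta,q)=r_{5/4}(\beta,q,p)$ for all $\beta\ge d\max(1,4/q-1)$.*

*In particular, both are $L^2$-adaptive.*

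The second family consists of Laplace wavelet priors with one scale for each level. Both families depend on $n$ and are designed to establish sharpness.

**Corollary 2.1.** *Consider the white noise model and procedures satisfying (A2) with $H_n=n^{o(1)}$. The adaptation property*
$$R_p(\beta,p)=\beta/(2\beta+d)\quad\text{for all }\beta\ge d$$
*can be achieved by a Gaussian family if and only if $p=2$. It can be achieved by a log-concave family if and only if $p\le8$.*

### 2.2 The supremum norm and the number of hyper-parameters

We now compare only two Hölder classes, and allow the entropy to grow polynomially.

**Theorem 2.3.** *In either model, assume (A1), (A2) with $H_n\le n^{h+o(1)}$ for some $h\ge0$, and (B$_\gamma$). Let $0<\beta<\gamma$.*

1. *If the family is Gaussian and $(1+h)(2\gamma+d)<2\beta+2d$, then $R_\infty(\beta,\infty)\le\beta/(2\gamma+d)$.*
2. *If $h(2\beta+d)<\max\{d/2,\ d-2(\gamma-\beta)\}$, then $R_\infty(\beta,\infty)<\beta/(2\beta+d)$.*

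Optimality in the supremum norm at $\gamma$ implies (B$_\gamma$). Hence for $h=0$ no log-concave family is optimal in the supremum norm on two different Hölder classes.

For Gaussian families with $h=0$, the first part applies whenever $\gamma-d/2<\beta<\gamma$. The exponent $\beta/(2\gamma+d)$ is that of a single prior with $n^{d/(2\gamma+d)}$ free wavelet coefficients. In this range, tuning does not improve the exponent at all.

**Corollary 2.2.** *Let $\beta\ge d$, and consider $L^2$-adaptive procedures in the white noise model with $H_n\le n^{h+o(1)}$. If $h<d/(2\beta+d)$, every log-concave family has $R_\infty(\beta,\infty)<\beta/(2\beta+d)$. For $0\le h\le d/(2\beta+d)$, the largest value of $R_\infty(\beta,\infty)$ over Gaussian families is*
$$\frac{(1+h)\beta}{2\beta+2d}.$$

The best Gaussian rate is therefore $(nH_n)^{-\beta/(2\beta+2d)}$. It reaches the minimax rate $\varepsilon_n$ when $H_n$ reaches $n\varepsilon_n^2$, which is also the order of the entropy bound in [19].

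**Remark 2.1.** All these statements concern exponents and ignore factors $n^{o(1)}$. The proofs use Gaussian noise of known variance, and we make no claim about density estimation.

## 3 Application to series priors and Gaussian process regression

**Proposition 3.1.** *Let $\Lambda\subset\mathbb R^k$, where $k$ may depend on $n$. In each of the following cases, (A1) and (A2) hold with $H_n\lesssim k\log n$, for every $\tilde\pi$.*

1. *The prior is the law of $\sum_{i\le n}w_i(\lambda)U_i\phi_i$, where the $\phi_i$ are orthonormal, the $U_i$ are independent standard normal or standard Laplace variables, and each $\log w_i$ is affine in $\lambda$.*
2. *The model is regression, the priors are Gaussian, and $\Lambda\subset[-n^C,n^C]^k$ for a constant $C\ge1$. At the design points the prior means are bounded by $n^C$, and the means and covariances change by at most $n^C|\lambda-\lambda'|_\infty^{1/C}$ between $\lambda$ and $\lambda'$.*

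The first case contains the scale and regularity families (T2) and (T3) of [19], with $w_i=\tau i^{-\alpha-1/2}$, and their Laplace versions. The parameters $\tau$ and $\alpha$ may be tuned jointly over an unbounded range. The sieve family (T1) has at most $n$ members, so it is covered whenever its coordinate density is log-concave. None of these families adapts to two Hölder classes in the supremum norm, whatever the hyper-prior.

The second case contains Matérn kernels of fixed order and squared exponential kernels, with learned amplitudes and inverse length scales. It also contains non-stationary and neural network kernels satisfying the stated continuity bound. By Theorem 2.3, an $L^2$-adaptive method of this kind with $k\le n^h$ parameters is not minimax in the supremum norm at smoothness $\beta\ge d$ if $h<d/(2\beta+d)$.

Theorem 2.1 also has content for $L^2$ loss. For $q<p=2$, the exponent $r_2$ is the suboptimal exponent of linear estimators. The limitation found in [3] for a single Gaussian prior therefore persists for every $L^2$-adaptive Gaussian family above with $k=n^{o(1)}$.

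**Remark 3.1.** For centred priors in the second case, the hyper-prior need not be supported in the box. It suffices that it gives mass at most $e^{-n^2}$ to the complement, and mass at least $e^{-n}$ to kernels whose diagonal is bounded by a constant. Indeed, $(2\pi)^{n/2}$ times the marginal density of $X$ is always at most $1$, and it is at least $e^{-|X|^2/2-C'n}$ for those kernels. The complement then has vanishing posterior mass. This covers the Gamma bandwidth prior of [21].

## 4 Proofs

The lower bounds are in the spirit of constrained risk inequalities [8], with the marginal likelihood supplying the constraint. The undetectability of inflations below $M^{-1/2}$ is the classical chi-square detection boundary [14]. We put $\iota=0$ when proving a statement for Gaussian families, and $\iota=1$ for general log-concave families.

### 4.1 Comparison of sparse and diffuse signals

Fix a smooth periodic function $f_*$ and orthonormal functions $e_1,\dots,e_M$, with $M\le n$. Write

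$$\mathcal Ec=n^{-1/2}\sum_{i\le M}c_ie_i,\qquad \theta=\theta(f)=\sqrt n\,\big(\langle f-f_*,e_i\rangle\big)_{i\le M}.$$

The data split into $y=\theta(X)$ and an independent part $X^\perp$. For fixed $\lambda$ and almost every $X^\perp$, the posterior law of $\theta$ is

$$P_y(d\theta)=e^{y\cdot\theta-|\theta|^2/2-F(y)}\,\pi(d\theta).\tag{4.1}$$

Here the finite measure $\pi$ is obtained by multiplying the prior by the likelihood of $X^\perp$ and taking the image under $\theta$.

The measure $\pi$ is log-concave, and it is proportional to a Gaussian law if the prior is Gaussian. When $X^\perp$ is finite-dimensional, this holds because both classes are stable under Gaussian likelihood factors and linear images. In white noise, the likelihoods of the first $N$ coordinates of $X^\perp$ converge in $L^1(\Pi(\cdot|\lambda))$, almost surely along a subsequence, and both classes are closed under weak limits [6].

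The Brascamp–Lieb inequality [7] states that every 1-Lipschitz function has variance at most $1$ under $P_y$. Hence the mean $u(y)=\nabla F(y)$ and the covariance $\Sigma(y)=\nabla^2F(y)$ satisfy

$$0\preceq\Sigma(y)\preceq I,\qquad |u(y)-u(y')|\le|y-y'|.\tag{4.2}$$

We need one more consequence. If $W_2(Q,P_y)\le1$ and $Q(K)\ge\omega$, then

$$\int\operatorname{dist}(\theta,K)\,dP_y(\theta)\le2\omega^{-1/2}.\tag{4.3}$$

To see this, call the left side $c$. By coupling and the variance bound, $\operatorname{dist}(\cdot,K)-c$ has norm at most $2$ in $L^2(Q)$. It equals $-c$ on $K$, so $\omega c^2\le4$.

Let $X_0$ be an observation under $f_*$ and put $Z=\theta(X_0)\sim N(0,I_M)$. Independently, let $S$ be a uniformly chosen set of $s$ indices. Let $\delta$ have independent symmetric entries $\pm a$ on $S$ and vanish elsewhere. For $\eta>0$ define

$$X_1=X_0+\mathcal E\delta,\qquad X_2=X_0+\eta\,\mathcal EZ .$$

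Then $X_1$ is an observation under the sparse signal $f_*+\mathcal E\delta$. The law of $X_2$ is that of an observation under the diffuse signal $f_*+\mathcal E\xi$, with $\xi\sim N(0,(2\eta+\eta^2)I_M)$. Let $\hat\lambda_1,\hat\lambda_2$ be obtained from $X_1,X_2$ by (1.1), with independent randomizations. Finally put

$$D=Ma^{-2\iota},\qquad K_\delta=\big\{\theta:\ |(\theta-\delta)_S|\le a\sqrt s/16,\ \ |\theta-\delta|\le a\sqrt M\big\}.$$

**Proposition 4.1.** *Assume (A1), (A2) and*

$$s\to\infty,\quad a\to\infty,\quad H_n=o(s),\quad \eta M=o(D),\quad sa^2=o(\eta D).\tag{4.4}$$

*If $E\,\Pi(|\theta|>\varrho\,|X_2,\hat\lambda_2)\to0$ for some $\varrho$ with $\varrho^2=o(D)$, then $E\,\Pi(\theta\in K_\delta|X_1,\hat\lambda_1)\to0$.*

*Proof.* Conditions (4.4) imply $\eta\to0$ and $sa^{2+4\iota}=o(M)$. Consequently

$$sa^{2+2\iota}=o(D),\qquad a\sqrt{sM}=o(D).\tag{4.5}$$

*Step 1: monotonicity of the selection.* Consider the ratio

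$$V=\frac{m(X_2|\hat\lambda_1)\,m(X_1|\hat\lambda_2)}{m(X_1|\hat\lambda_1)\,m(X_2|\hat\lambda_2)}.$$

For the first rule in (1.1), multiplying the two optimality inequalities gives $V\le1$. For the second rule, integration gives $E(V|X_1,X_2)\le1$. In both cases $\log V\le s$ with probability at least $1-e^{-s}$. This is the only property of (1.1) that we use.

Both signals are bounded in $L^2$ with probability tending to one. Thus (A2) provides $\lambda_1',\lambda_2'\in\Lambda_n'$ whose posterior laws of $\theta$, given $X_1$ and $X_2$ respectively, are within $1$ in $W_2$ of the selected ones. We choose $\lambda_i'$ as a function of $(X_i,\hat\lambda_i)$, and call the corresponding posterior means $u_1,u_2$.

Apply Jensen's inequality to (1.3) for each of the two factors of $V$. Replacing the selected posterior means by $u_1,u_2$ then gives, with probability tending to one,

$$(\eta Z-\delta)\cdot(u_1-u_2)\le s+2|\eta Z-\delta|=o_P(\eta D).\tag{4.6}$$

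*Step 2: the diffuse signal.* By hypothesis, the posterior selected from $X_2$ gives mass at least $1/2$ to $\{|\theta|\le\varrho\}$ with probability tending to one. By (4.3) and the variance bound, the posterior for $\lambda_2'$, with covariance $\Sigma_2$, then satisfies

$$\operatorname{tr}\Sigma_2+|u_2|^2\le(\varrho+3)^2+1=o(D).$$

For each member of $\Lambda_n'$, apply Lemma A.2, conditionally on $X^\perp$, with $v(z)=u((1+\eta)z)/2$, $t=-1/2$ and $x=s$. Outside an event of probability at most $e^{H_n-s}$,

$$Z\cdot u_2\le3\operatorname{tr}\Sigma_2+|u_2|^2/8+4s=o(D).\tag{4.7}$$

Moreover $\delta$ is independent of $u_2$, and $E[(\delta\cdot u_2)^2|u_2]=sa^2|u_2|^2/M$. Hence $\delta\cdot u_2=o_P(\eta D)$.

*Step 3: the sparse signal.* Let $\mathcal A$ be the event $\Pi(\theta\in K_\delta|X_1,\hat\lambda_1)\ge1/s$. Since $K_\delta$ is convex, (4.3) gives $\operatorname{dist}(u_1,K_\delta)\le2\sqrt s$ on $\mathcal A$. For large $n$ this yields

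$$|(u_1-\delta)_S|\le a\sqrt s/8,\qquad|u_1|\le3a\sqrt M,\qquad\delta\cdot u_1\le2sa^2 .$$

For each member of $\Lambda_n'$, apply Lemma A.1 at $z=Z$. Apply also Lemma A.2 with $v=u$, $x=s$ and $t=c_0D/(32a^2M)$. The exceptional events have total probability at most $4e^{H_n-s/32}\to0$.

Outside them and on $\mathcal A$, the functions $u,\Sigma$ belonging to $\lambda_1'$ satisfy $\operatorname{tr}\Sigma(Z)\ge c_0D$. Since $u_1=u(Z+\delta)$, (4.2) gives $|u(Z)|\le4a\sqrt M$. Therefore

$$Z\cdot u_1\ \ge\ (1-t)\operatorname{tr}\Sigma(Z)-\frac t2|u(Z)|^2-\frac st-|Z||\delta|\ \ge\ \frac34c_0D-o_P(D),$$

where we used (4.5).

Together with Step 2, this shows that on $\mathcal A$ the left side of (4.6) is at least $\frac34c_0\eta D-o_P(\eta D)$. Hence $P(\mathcal A)\to0$. The expectation in the conclusion is at most $P(\mathcal A)+1/s$. ∎

### 4.2 Proof of Theorems 2.1 and 2.3

We first express Proposition 4.1 in terms of exponents.

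**Proposition 4.2.** *Assume (A1), (A2) with $H_n\le n^{h+o(1)}$, and (B$_\gamma$). Let $0<\mu<1$, $\sigma>h$ and $\nu>0$ satisfy*

$$\mu-\iota\nu>\frac1{2\bar\gamma+1},\tag{4.8}$$

$$\sigma+(1+\iota)\nu<\min\big\{\mu-\iota\nu,\ \max(\mu/2,\ 1-2\bar\gamma\mu)\big\},\tag{4.9}$$

$$\nu+2\sigma/q+(2\bar\beta+1-2/q)\mu<1.\tag{4.10}$$

*Define $r^*$ by $2r^*=1-\nu-2\sigma/p-(1-2/p)\mu$. Then $R_p(\beta,q)\le r^*$, and for every $r>r^*$ relation (2.1) holds outside a meagre subset of $\mathcal B_q(\beta,L)$.*

*Proof.* Divide $[0,1]^d$ into $M\asymp n^\mu$ equal cubes. Let $e_i$ be a rescaled copy of a fixed smooth bump, supported inside cube $i$ and normalized by $\|e_i\|_2=1$. Since $M=o(n)$, in both models the cubes have measure $O(1/M)$ and the bumps have height of order $\sqrt M$.

Interpolation between the $L^q$ norm and an integer-order Sobolev norm gives the first of the following bounds. Hölder's inequality on each cube gives the second:

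$$\|\mathcal Ec\|_{B^\beta_{q,\infty}}\lesssim n^{-1/2}M^{\bar\beta+1/2-1/q}|c|_q,\qquad |\theta(f)-c|_p\lesssim n^{1/2}M^{1/p-1/2}\|f-f_*-\mathcal Ec\|_p.\tag{4.11}$$

Choose $\zeta$ strictly between the two sides of (4.9), and set $s=\lceil n^\sigma\rceil$, $a^2=n^\nu$ and $\eta=n^{\zeta-\mu}$. Then $D\asymp n^{\mu-\iota\nu}$ and (4.4) holds. We check the hypothesis on $X_2$ in two cases.

If $\zeta<1-2\bar\gamma\mu$, then $|\xi|_\infty=O_P(\sqrt{\eta\log n})$ and (4.11) give $\|\mathcal E\xi\|_{B^\gamma_{\infty,\infty}}=o_P(1)$. So (B$_\gamma$) applies to $f_*+\mathcal E\xi$. Also $|\xi|\le2\sqrt{\eta M}$ with probability tending to one. We may take
$$\varrho=n^{1/(4\bar\gamma+2)+\epsilon}+2\sqrt{\eta M},$$
and $\varrho^2=o(D)$ for small $\epsilon>0$ by (4.8).

If $\zeta<\mu/2$, the Kullback–Leibler divergence between the laws of $X_2$ and $X_0$ is $O(M\eta^2)=o(1)$. Then (B$_\gamma$) at $f_*$ gives the same conclusion.

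Proposition 4.1 therefore applies. Let $r>r^*$. By (4.11), the inequality $\|f-f_*-\mathcal E\delta\|_p\le n^{-r}$ implies $|\theta-\delta|_p=o(as^{1/p})$. Since $p\ge2$, Hölder's inequality then gives $\theta\in K_\delta$.

Write $Q_n(f_0)$ for the expectation in (2.1). We have shown that $E\,Q_n(f_*+\mathcal E\delta)\to0$. Hence $Q_n(f_*+\mathcal E\delta_n)\to0$ for some deterministic values $\delta_n$ of $\delta$. By (4.10) and (4.11), $\|\mathcal E\delta_n\|_{B^\beta_{q,\infty}}\to0$. This proves $R_p(\beta,q)\le r^*$.

As $\beta>d/q$, the ball $\mathcal B_q(\beta,L)$ is complete for the uniform norm, and smooth functions $f_*$ of Besov norm less than $L$ are dense in it. Each $Q_n$ is upper semicontinuous. By the preceding paragraph, the open sets $\bigcup_{n\ge N}\{Q_n<1/N\}$ are dense. Baire's theorem gives (2.1). ∎

It remains to choose the exponents. We also use $R_p(\beta,q)\le\beta/(2\beta+d)$.

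*Theorem 2.1, part 1.* Here $\iota=0$ and $2\bar\gamma=2\bar\beta+1-2/q$. Take $\mu$ slightly above $\mu_*=1/(2\bar\gamma+1)$, take $\sigma$ small, and put $\nu=1-2\bar\gamma\mu-3\sigma$. Conditions (4.8)–(4.10) hold. As $\mu\downarrow\mu_*$ and $\sigma\downarrow0$, we get $r^*\to(\bar\beta-1/q+1/p)\mu_*$. This is the second term of $r_2$.

*Theorem 2.1, part 2.* Here $\iota=1$. Take $\mu=1/(2\bar\beta+5/4-2/q)$ and $\nu=\mu/4-3\sigma$, with $\sigma$ small. Condition (4.8) follows from $\bar\gamma\ge2\bar\beta+1$. Condition (4.9) follows from $\sigma+2\nu<\mu/2$, and (4.10) is immediate. As $\sigma\downarrow0$, we get $r^*\to(\bar\beta-1/q+1/p)\mu$. This is the second term of $r_{5/4}$.

*Theorem 2.3.* Here $p=q=\infty$. Take $\sigma$ slightly above $h$ and let $\nu$ increase to $1-(2\bar\beta+1)\mu$. Then (4.10) holds and $r^*\to\bar\beta\mu$.

For part 1, take $\iota=0$ and let $\mu\downarrow1/(2\bar\gamma+1)$. The limit of $\nu$ is positive because $\beta<\gamma$. In the limit, (4.9) is the assumed inequality $(1+h)(2\bar\gamma+1)<2\bar\beta+2$.

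For part 2, take $\iota=1$. By assumption, (4.8) and (4.9) hold strictly at $\mu=1/(2\bar\beta+1)$, $\nu=0$, $\sigma=h$. They therefore hold for a slightly smaller $\mu$ and the corresponding $\nu>0$. This gives $R_\infty(\beta,\infty)\le\bar\beta\mu<\bar\beta/(2\bar\beta+1)$. ∎

### 4.3 Proof of Theorem 2.2

It suffices to prove $R_p(\beta,q)\ge r_\kappa$, because equality then follows from Theorem 2.1. Put $\ell=\log n$ and $K=n^{1/(2\bar\beta+1)}$. The bounds below hold simultaneously on all levels, with probability tending to one, uniformly over $\mathcal B_q(\beta,L)$.

**Lemma 4.1.** *Let $k\in\{2,8\}$ and $\kappa=1+2/k$. If $v\in\mathbb R^M$ satisfies $[v]_k\le1$ and $[v]_q\le(K/M)^{\bar\beta+1/2}$, then $\sqrt{M/n}\,[v]_p\le n^{-r_\kappa}$.*

*Proof.* Let $M_*=n^{1/(2\bar\beta+\kappa-2/q)}$ and $b=\bar\beta-1/q+1/p>0$. Then $n^{-r_\kappa}=\max(\sqrt{K/n},M_*^{-b})$. The second hypothesis gives the bound $M^{-b}$, which settles $M\ge M_*$.

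If $p\ge k$, the first hypothesis gives the bound $n^{-1/2}M^{1/2+1/k-1/p}$. This increases with $M$ and equals $M_*^{-b}$ at $M_*$.

If $p<k$, the first hypothesis gives $\sqrt{M/n}$, which settles $M\le K$. For $K\le M\le M_*$, write $1/p=\omega/q+(1-\omega)/k$. Hölder's inequality gives the bound $\sqrt{M/n}\,(K/M)^{\omega(\bar\beta+1/2)}$. This is monotone in $M$, with endpoint values $\sqrt{K/n}$ and $M_*^{-b}$. ∎

**Common construction.** The priors vanish on levels with $M_j>n$. These levels contribute $O(n^{-b})=O(n^{-r_\kappa})$ to the loss. On any other level, with $M=M_j$, we multiply all coefficients by $\sqrt n$ and write the data as $y=\vartheta+Z$. Then

$$[\vartheta]_q\lesssim(K/M)^{\bar\beta+1/2},\qquad|Z|_\infty\le\ell .\tag{4.12}$$

By (1.4), an error vector $v$ on this level contributes at most a multiple of $\sqrt{M/n}\,[v]_p$. There are $O(\ell)$ levels.

The hyper-parameter is $\lambda=(\lambda_j)$, and the levels are independent given $\lambda$. For each level we shall specify $N_j$ priors and a score $G_j(\lambda_j)$, equal to the log marginal likelihood of the level plus a deterministic constant $c_j(\lambda_j)$.

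These constants can be absorbed in the prior. Let $w(\lambda)\propto\exp\sum_jc_j(\lambda_j)$ sum to one. Give the rescaled coefficient of the constant function the prior $N(0,n^4w(\lambda)^{-2}-1)$. The corresponding observation $y_0$ has marginal density proportional to $w(\lambda)\exp(-y_0^2w(\lambda)^2/(2n^4))$, and the posterior error of this coefficient is at most $3\ell$.

On the event $|y_0|\le n^2$, the function $\log m(X|\lambda)$ thus equals $\sum_jG_j(\lambda_j)$, up to a term free of $\lambda$ and an error in $[-1/2,0]$. The MMLE maximizes each $G_j$ up to $1/2$. Under the uniform hyper-prior, the posterior of $\lambda$ is at most $e^{1/2}$ times the product law with weights $e^{G_j}$. In both cases

$$G_j(\hat\lambda_j)\ge\max G_j-\log N_j-\ell .\tag{4.13}$$

We now drop the index $j$.

**The Gaussian family.** For use in Corollary 2.2, we include a parameter $h\ge0$. The theorem uses $h=0$. Put $s=\min(\lceil n^h\rceil,M)$.

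There is a *sparse* option for each set $I$ of at most $2s$ indices, and a separate *full* option which retains all indices. Retained coefficients have independent $N(0,n^4)$ priors, and the others vanish. With $\chi=n^4/(1+n^4)$, the scores are

$$G(I)=\frac\chi2|y_I|^2-8\ell^2\frac Ms|I|,\qquad G(\text{full})=\frac\chi2|y|^2-8\ell^2M.$$

We have $\log N\lesssim s\ell$, so $\log|\Lambda|\lesssim n^h\ell^2$. For large $n$ the slack in (4.13) is at most $\ell^2M$. On retained coordinates, a posterior draw has error at most $3\ell$.

Suppose that the full option is selected. Comparison with $I=\emptyset$ gives $|y|^2\ge14\ell^2M$, and hence $|\vartheta|^2\ge M$. By (4.12), $M\lesssim K$ if $q\ge2$, and $M\lesssim n^{1/(2\bar\beta+2-2/q)}$ if $q<2$. In both cases the level contributes $O(\ell\sqrt{M/n})=O(\ell n^{-r_2})$.

Suppose that a sparse option $\hat I$ is selected. Comparison with the full option gives

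$$\frac\chi2\sum_{i\notin\hat I}y_i^2+8\ell^2\frac Ms|\hat I|\le9\ell^2M.$$

In particular $|\hat I|<2s$, so adding or removing one index gives another sparse option.

For a given index this move is injective. Under the uniform hyper-prior, it therefore raises the score by more than $3\ell$ with probability at most $2e^{-3\ell}$. For the MMLE it never does. A union bound over the $O(n)$ indices gives $y_i^2\lesssim\ell^2M/s$ for $i\notin\hat I$. It also gives $y_i^2\ge16\ell^2-6\ell$, and hence $|\vartheta_i|\ge\ell$, for $i\in\hat I$.

The error $v$ of a posterior draw thus satisfies

$$|v_i|\le3|\vartheta_i|\ \text{ for all }i,\qquad[v]_2\lesssim\ell,\qquad|v|_\infty\lesssim\ell\sqrt{M/s}.\tag{4.14}$$

Lemma 4.1 with $k=2$, applied to $v/(C\ell)$, completes the proof of part 1.

**The Laplace family.** Put $t_0=8\ell$ and
$$\mathcal T=\{2^it_0:\ i\ge0,\ 2^i\le4M^{1/8}\}\cup\{\infty\}.$$
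Its largest finite element $\bar t$ exceeds $2t_0M^{1/8}$. Under option $t$ the coefficients are independent with density $(t/2)e^{-t|x|}$. Under $t=\infty$ they vanish.

Let $F_t(y)$ be the log marginal likelihood of one coordinate, as in Lemma A.3, with $F_\infty=0$. With $Z'$ standard normal, the score is

$$G(t)=\sum_i\big\{F_t(y_i)-EF_t(Z')\big\}-J(t),\qquad J(t)=Mt_0^8\,t^{-6}.$$

For finite $t\in\mathcal T$,

$$J(t)\gtrsim t^2\ge\ell^2,\qquad J(t)\gtrsim\ell^4\sqrt M\,t^{-2}.\tag{4.15}$$

By Lemma A.3, a posterior draw of a coordinate with $|\vartheta_i|\le\hat t/4$ has modulus at most $\ell^2/\hat t$. On the other coordinates its error is at most $\hat t+2\ell$. The error on coordinate $i$ is therefore at most

$$8v_i+\ell^2/\hat t,\qquad\text{where } v_i=\min(|\vartheta_i|,\hat t).\tag{4.16}$$

*Removing the noise from the score.* Define

$$\Delta_i(t)=\begin{cases}EF_t(\vartheta_i+Z')-EF_t(Z'),&|\vartheta_i|\le2\ell,\\ F_t(y_i)-F_t(Z_i),&|\vartheta_i|>2\ell,\end{cases}\qquad\Delta(t)=\sum_i\Delta_i(t).$$

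Then $G(t)-\Delta(t)+J(t)$ is a sum of $M$ independent variables of the form $F_t(c+Z_i)-EF_t(c+Z_i)$, with $|c|\le2\ell\le t/4$. By the Gaussian Poincaré inequality and Lemma A.3, each has variance at most $EF_t'(c+Z')^2\lesssim\ell^2t^{-4}$.

By (4.15) and Chebyshev's inequality, this sum exceeds $J(t)/4$ in modulus with probability $O(\ell^{-6})$. There are $O(\ell^2)$ pairs of a level and an option. The slack in (4.13) is at most $2\ell$, which is below $J(t)/4$ for every finite $t$. Hence

$$\Delta(\hat t)-\tfrac12J(\hat t)\ge\Delta(t)-2J(t)\qquad\text{for all }t\in\mathcal T.\tag{4.17}$$

For $t<t'$, Lemma A.3 shows that $F_t-F_{t'}$ is even and nondecreasing on $[0,\infty)$. Also $|\vartheta_i+Z'|$ stochastically dominates $|Z'|$, and $|y_i|\ge|Z_i|$ when $|\vartheta_i|>2\ell$. Thus each $\Delta_i$ is nonincreasing in $t$, with $\Delta_i(\infty)=0$.

The bounds $F_t''\le1$ and $|F_t'-F_{2t}'|\le t+1$ give

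$$\Delta_i(t)\le2\vartheta_i^2,\qquad\Delta_i(t)-\Delta_i(2t)\le2t|\vartheta_i|.\tag{4.18}$$

If $t'\ge2t$, then $F_t'(y)-F_{t'}'(y)\ge y-t-1$ on $[t,2t]$. Integration gives

$$\Delta_i(t)-\Delta_i(t')\ge t^2/4\qquad\text{whenever }|\vartheta_i|\ge3t.\tag{4.19}$$

*The first term of (4.16).* For $t<\hat t$ in $\mathcal T$, relations (4.17) and (4.19) imply

$$\#\{i:|\vartheta_i|\ge3t\}\le8M(t_0/t)^8 .$$

If $\hat t=\infty$, this count is zero at $t=\bar t$. So in all cases, each $v_i\ge3t_0$ lies in $[3t,6t)$ for some $t<\hat t$ in $\mathcal T$. Summing over these $O(\ell)$ intervals gives $\sum_iv_i^8\lesssim M\ell^9$. Since $v_i\le|\vartheta_i|$, Lemma 4.1 with $k=8$ bounds the contribution of $v$ by $O(\ell^2n^{-r_{5/4}})$.

*The second term of (4.16).* It suffices to show that $\hat t^{\,2}\gtrsim M/K$, as the contribution is then $O(\ell^2\sqrt{K/n})$. We may assume $M>K$ and $\hat t<\infty$. Let $q'=\min(q,2)$.

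If $\hat t<\bar t$, take $t=2\hat t$ in (4.17). By (4.18),

$$\tfrac14J(\hat t)\le2\sum_i\min(\vartheta_i^2,\hat t|\vartheta_i|)\le2\,\hat t^{\,2-q'}|\vartheta|_{q'}^{q'}.$$

If $\hat t=\bar t$, take $t=\infty$. By (4.15) and (4.18), $|\vartheta|_{q'}\ge|\vartheta|\gtrsim\hat t$, and here $\hat t^{\,8}\ge M$.

In both cases $[\vartheta]_{q'}^{q'}\gtrsim\hat t^{\,q'-8}$. Now (4.12) yields

$$\hat t^{\,8-q'}\gtrsim(M/K)^{q'(\bar\beta+1/2)}\ge(M/K)^{(8-q')/2},$$

because $\bar\beta\ge4/q'-1$. This proves part 2. ∎

### 4.4 Proof of Corollaries 2.1 and 2.2

We have $\mathcal B_\infty(\gamma,L)\subset\mathcal B_p(\gamma,L)$ and $\|\cdot\|_2\le\|\cdot\|_p$. So the property in Corollary 2.1 implies $L^2$-adaptivity. Moreover $r_\kappa(\beta,p,p)=\beta/(2\beta+d)$ if and only if $p\le2/(\kappa-1)$. Theorems 2.1 and 2.2 now give Corollary 2.1.

For Corollary 2.2, let $h<d/(2\beta+d)$. The first assertion follows from Theorem 2.3, part 2, with $\gamma$ close to $\beta$. The Gaussian upper bound follows from part 1, by letting $2\gamma+d$ increase to $(2\beta+2d)/(1+h)$. For $h=d/(2\beta+d)$ this upper bound is the minimax bound.

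For attainment, use the Gaussian family of Section 4.3 with parameter $h$. We showed there that it is $L^2$-adaptive. Fully retained levels and levels with $M\le\lceil n^h\rceil$ have $M\lesssim K$, and contribute $O(\ell\sqrt{K/n})$ to the supremum norm. By (4.14), every other level contributes at most a multiple of

$$\ell\min\big(Mn^{-(1+h)/2},\,M^{-\bar\beta}\big)\le\ell\,n^{-(1+h)\bar\beta/(2\bar\beta+2)}.$$

For $h\le1/(2\bar\beta+1)$, the last power of $n$ is at least $\sqrt{K/n}$. ∎

### 4.5 Proof of Proposition 3.1

Condition (A1) is clear in both cases.

*Case 1.* After multiplication by $\sqrt n$, the posterior is a product of $n$ one-dimensional laws. The observations satisfy $|y_i|\le n$ with probability tending to one. We split the range of each scale $w_i$ into $O(n^3)$ intervals, on each of which its factor varies by $O(1/n)$ in $W_2$.

A Gaussian factor is $N(\chi y_i,\chi)$, with $\chi\in[0,1]$ monotone in $w_i$. A mesh $n^{-3}$ for $\chi$ suffices.

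Two Laplace factors with rates $t,t'$ are within $|t-t'|$ of each other. Indeed, their scores differ by at most $|t-t'|$, and for laws of the form (4.1) the squared distance $W_2^2$ is bounded by the relative Fisher information [16]. For $t\ge n^2$, the factor is within $O(n^{-2})$ of the point mass at zero, by Lemma A.3. So a mesh $1/n$ on $[0,n^2]$, together with one unbounded interval, suffices.

The endpoints of these intervals define $N=O(n^4)$ hyperplanes in $\mathbb R^k$, which determine at most $(2N+1)^k$ sign patterns. Take one point of $\Lambda$ for each pattern that occurs. Since $W_2^2$ is additive over products, (A2) follows.

*Case 2.* Let $b_\lambda$ and $\Gamma_\lambda$ be the prior mean and covariance on the grid. The posterior is $N(b_\lambda+A_\lambda(X-b_\lambda),A_\lambda)$, with $A_\lambda=I-(I+\Gamma_\lambda)^{-1}$. In operator norm,

$$\|A_\lambda-A_{\lambda'}\|\le\|\Gamma_\lambda-\Gamma_{\lambda'}\|,\qquad\|A_\lambda^{1/2}-A_{\lambda'}^{1/2}\|\le\|A_\lambda-A_{\lambda'}\|^{1/2}.$$

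On the event $|X|\le n$, a net of $\Lambda$ with mesh $n^{-C'}$ therefore gives the accuracy required in (A2), for $C'$ large enough. Such a net has $n^{O(k)}$ points. ∎

## Appendix A Some lemmas on log-concave posteriors

The first lemma is a minoration of Sudakov type. It shows that a posterior with small total variance cannot follow randomly placed spikes. We use the notation of Section 4.1.

**Lemma A.1.** *Let $c_0=2^{-22}$, $a\ge16$ and $z\in\mathbb R^M$. If $\operatorname{tr}\Sigma(z)\le c_0Ma^{-2\iota}$, then*
$$P\big(|(u(z+\delta)-\delta)_S|\le a\sqrt s/8\big)\le3e^{-s/32}.$$

*Proof.* Put $\varsigma=a^{-\iota}/512$. At most $M/16$ coordinates have variance larger than $\varsigma^2$ under $P_z$. So, outside an event of probability at most $2^s16^{-s/2}=2^{-s}$, the set $S$ contains a set $I$ of $k=\lceil s/2\rceil$ coordinates with variance at most $\varsigma^2$. Condition on $S$ and on the signs outside $I$. Then $\delta_I=a\epsilon$, with $\epsilon$ uniform on $\{-1,1\}^I$.

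Let $t=1/(4a)$ if $\iota=0$, and $t=1/(32a^2)$ if $\iota=1$. In both cases $2\varsigma\le ta/8$. Write $w=u(z)$ and $w'=u(z+\delta)$, and define

$$A_0=\{|\theta_I-w_I|\le2\varsigma\sqrt k\},\qquad B_\epsilon=\{|\theta_I-(1-t)w_I-ta\epsilon|\le ta\sqrt k/2\}.$$

Markov's inequality gives $P_z(A_0)\ge3/4$. Call $\epsilon$ *fitted* if the event in the lemma occurs. In that case $|w_I'-a\epsilon|\le a\sqrt{2k}/8$. We claim that

$$P_z(B_\epsilon)\ge\tfrac12e^{-s/32}\quad\text{for every fitted }\epsilon.\tag{A.1}$$

In the Gaussian case, $w'-w=\Sigma\delta$ and $A_0+t\Sigma\delta\subset B_\epsilon$. The set $A_0$ is symmetric about $w$, so the Cameron–Martin formula and Jensen's inequality give

$$P_z(A_0+t\Sigma\delta)\ge P_z(A_0)\,e^{-t^2\delta\cdot\Sigma\delta/2}\ge\tfrac34e^{-s/32}.$$

In the log-concave case, let $A_1=\{|\theta_I-w_I'|\le2\sqrt k\}$. By (4.2), $P_{z+\delta}(A_1)\ge3/4$. The Cauchy–Schwarz inequality and (4.2) give

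$$\tfrac9{16}\le P_z(A_1)\,e^{F(z+2\delta)-2F(z+\delta)+F(z)}\le P_z(A_1)\,e^{sa^2}.$$

Log-concavity of $P_z$ now yields $P_z((1-t)A_0+tA_1)\ge\frac12e^{-tsa^2}=\frac12e^{-s/32}$. This set lies in $B_\epsilon$, because
$$2\varsigma+2t+ta\sqrt2/8\le ta/2 .$$
This proves (A.1).

Finally, fix $\theta$. If $\theta\in B_\epsilon$, then $\epsilon$ differs from the sign vector of $\theta_I-(1-t)w_I$ in at most $k/4$ places. By Hoeffding's inequality, this has probability at most $e^{-k/8}\le e^{-s/16}$. Fubini's theorem gives $E_\epsilon P_z(B_\epsilon)\le e^{-s/16}$. By (A.1), $\epsilon$ is fitted with probability at most $2e^{-s/32}$. Adding $2^{-s}$ proves the lemma. ∎

The next lemma is an exponential form of Stein's identity. It rests on the Gaussian change of variables formula [17]. A second-moment counterpart is given in [5].

**Lemma A.2.** *Let $v:\mathbb R^M\to\mathbb R^M$ be continuously differentiable, with symmetric Jacobian $0\preceq\nabla v\preceq I$. Let $Z\sim N(0,I_M)$, $|t|\le1/2$ and $x>0$. With probability at least $1-e^{-x}$,*
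$$t\big(\operatorname{div}v(Z)-Z\cdot v(Z)\big)\le t^2\big(\operatorname{div}v(Z)+|v(Z)|^2/2\big)+x.$$

*Proof.* The map $z\mapsto z+tv(z)$ is injective and has positive Jacobian determinant. A change of variables gives
$$E\big[e^{-tZ\cdot v(Z)-t^2|v(Z)|^2/2}\det(I+t\nabla v(Z))\big]\le1 .$$
Since $\log(1+w)\ge w-w^2$ for $|w|\le1/2$, the logarithm of the determinant is at least $(t-t^2)\operatorname{div}v(Z)$. Markov's inequality completes the proof. ∎

**Lemma A.3.** *For $t\ge1$ let*
$$F_t(y)=\log\int e^{yx-x^2/2}\,\tfrac t2e^{-t|x|}\,dx,$$
*and let $Q_{t,y}$ be the corresponding posterior. Then $F_t$ is even, $0\le F_t''\le1$, and the following hold.*

1. *For $y\ge0$, $F_t'(y)$ is nonincreasing in $t$, and $(y-t)_+\le F_t'(y)\le\min\{y,(y-t)_++1\}$.*
2. *For all $y$ and $w>0$, $Q_{t,y}(|x-y|>t+w)\le2e^{-w^2/2}$.*
3. *For $|y|\le t/2$ and $w>0$, $Q_{t,y}(|x|>w)\lesssim e^{-tw/2}$ and $|F_t'(y)|\lesssim|y|/t^2$.*

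*Proof.* The derivatives $F_t'$ and $F_t''$ are the posterior mean and variance, so (4.2) bounds $F_t''$.

Let $y\ge0$. The mean equals $E[|x|\tanh(y|x|)]\ge0$, and the law of $|x|$ decreases with $t$ in likelihood ratio order. This gives the monotonicity. Integration by parts gives $F_t'(y)=y-tE\operatorname{sign}(x)\in[y-t,y]$. The mean is also at most that of $N(y-t,1)$ conditioned to be positive, which is at most $(y-t)_++1$. This proves part 1.

Part 2 follows from $|F_t'(y)-y|\le t$ and Chernoff's bound, since $F_t''\le1$.

For part 3, the function $e^{yx-x^2/2-t|x|}$ is at most $e^{-t|x|/2}$, and it is at least $e^{-2}$ on $[-1/t,1/t]$. This gives the tail bound. It follows that $F_t''\lesssim t^{-2}$ on $[-t/2,t/2]$, and $F_t'(0)=0$ gives the last claim. ∎
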